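# Phase Preservation of $N$-Port Networks via Conservation of Complex Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Chen, and Qiu showed that if the phases of two impedance matrices lie in a common interval of length at most $\pi$, then so do the phases of any connection of the two networks, whenever its impedance matrix exists. This note gives a short proof. A phase bound says that the complex power absorbed by a network lies in a convex sector, and the power absorbed by a connection is the sum of the powers absorbed by its parts. Both facts are verified directly from the definitions. Singular matrices, rank-deficient connections, and intervals of length exactly $\pi$ need no separate treatment. The known bounds for the standard connections and subtractions, when these are defined, follow by substitution.

**Index Terms.** $N$-port network, matrix phase, confluence, Schur complement, Tellegen's theorem.

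## I. Introduction

Large electrical and mechanical systems are usually assembled from components known only through their ports. Their analysis therefore favors properties that pass from the components to the assembly, however the ports are wired. Passivity is the classical example [2].

Matrix phases [3], [4] refine passivity by replacing the right half-plane with a sector. They have been used, for instance, in compositional stability analysis [5]. Chen, Chen, Chen, and Qiu [1] applied them to the general connections, or *confluences*, of Anderson, Duffin, and Trapp [6]. Their main result [1, Thm. 6.2] is that a phase interval of length at most $\pi$ is preserved by every connection for which the resulting impedance matrix exists.

The proof in [1] rests on six lemmas, concerning sums, Moore–Penrose inverses, principal submatrices, congruences, Schur complements, and compressions. It also uses a block formula for the Moore–Penrose inverse and a case distinction on the rank of the connection. The closest earlier result, on Schur complements of semi-sectorial matrices [4, Lemma 4.4], likewise passes through inverses and compressions. We know of no shorter proof of the full theorem in the literature.

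Here all of these steps are replaced by the identity

$$x^*Z^cx=a^*Z^aa+b^*Z^bb, \tag{1}$$

where $x$ is the current applied to the connected network and $a,b$ are the currents it induces in the two components. If both terms on the right lie in a convex sector, so does the term on the left. One elementary lemma converts this into a statement about phases. The only outside result used is the decomposition by which phases are defined.

The ingredients are classical. Identity (1) is Tellegen's theorem [7] for complex power. It is the traditional reason that passivity survives interconnection, and it underlies the treatment of positive semidefinite matrices in [6]. Schur complements with an invertible pivot are known to inherit sector and half-plane bounds [8], [9, Sec. 5], and the test vector used below is the standard one for Schur complements. The relation between extreme phases and the numerical range appears in [3], [4]. The contribution of this note is to show that these ideas alone prove the theorem of [1], including its degenerate cases.

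Sections II and III fix the definitions. Section IV states the theorem, and Section V applies it to subtractions. Section VI examines the existence hypothesis, Section VII gives examples, and Section VIII concludes. Appendix A contains the entire proof of the main theorem, and the other appendices treat the supplementary statements.

We write $\mathcal R(\cdot)$, $\mathcal N(\cdot)$, and $(\cdot)^\dagger$ for the range, kernel, and Moore–Penrose inverse, and $(x,y)$ for a stacked column vector. All comments on [1] and [4] refer to their arXiv versions.

## II. Preliminaries: Matrix Phases

A square complex matrix $C$ is *semi-sectorial* if $0$ is not an interior point of its numerical range $\{x^*Cx:\|x\|=1\}$. Every such matrix can be written as ([10]; see [4, Sec. 2])

$$C=T^*\operatorname{diag}\big(0,\ e^{j\theta_1},\dots,e^{j\theta_m},\ e^{j\theta_0}J,\dots,e^{j\theta_0}J\big)\,T,\qquad J=\begin{bmatrix}1&2\\0&1\end{bmatrix}, \tag{2}$$

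with $T$ nonsingular and $|\theta_k-\theta_0|\le\pi/2$. Any of the three kinds of block may be absent. The *phases* of $C$ are $\theta_1,\dots,\theta_m$, together with a pair $\theta_0\pm\pi/2$ for each copy of $J$.

Throughout, $0\le\beta-\alpha\le\pi$. The class $\mathcal Z[\alpha,\beta]$ consists of the semi-sectorial matrices for which the angles in (2) can be chosen so that every phase lies in $[\alpha,\beta]$. This wording accounts for the ambiguity of angles modulo $2\pi$. As in [4], an indefinite Hermitian matrix belongs to both $\mathcal Z[0,\pi]$ and $\mathcal Z[-\pi,0]$, and the zero matrix belongs to every class.

The corresponding sector is

$$S=\{\rho e^{j\theta}:\rho\ge0,\ \alpha\le\theta\le\beta\}.$$

Because its opening is at most $\pi$, it is closed under addition and does not have $0$ as an interior point.

## III. $N$-Port Networks and Confluences

At a fixed frequency, a network with impedance matrix $Z$ relates its port voltages and currents by $V=ZI$. All statements below concern one frequency, so $\alpha$ and $\beta$ may vary with the frequency.

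Let networks $A$ and $B$ be connected to form $C$. In the framework of [6] and [1, Sec. VI], the admissible voltages are the solutions of

$$K\begin{bmatrix}V^a\\V^b\end{bmatrix}=\begin{bmatrix}V^c\\0\end{bmatrix},\qquad K=\begin{bmatrix}\Phi&\Psi\\ \Xi&\Omega\end{bmatrix}.$$

The admissible currents $(a,b,x)$ of $A,B,C$ form the confluence. They are the vectors satisfying $a^*V^a+b^*V^b=x^*V^c$ for all admissible voltages. Equivalently, $(a,b)-[\Phi\ \ \Psi]^*x$ is orthogonal to the kernel of $[\Xi\ \ \Omega]$, which means that $(a,b)=K^*(x,y)$ for some $y$. One may regard $y$ as a vector of internal loop currents.

Substituting $V^a=Z^aa$ and $V^b=Z^bb$ gives $M(x,y)=(V^c,0)$, where

$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}=K\begin{bmatrix}Z^a&0\\0&Z^b\end{bmatrix}K^*. \tag{3}$$

These equations are solvable for every $x$, with $V^c$ determined by $x$, exactly when

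$$\mathcal R(M_{21})\subseteq\mathcal R(M_{22}),\qquad \mathcal N(M_{22})\subseteq\mathcal N(M_{12}). \tag{4}$$

In that case the connection is called *well defined*, and its impedance matrix is

$$Z^c=M/_{22}=M_{11}-M_{12}M_{22}^\dagger M_{21}. \tag{5}$$

## IV. Connections of Networks

Consider first two one-ports in parallel. A unit current splits into parts $a$ and $b$, and the resulting impedance is $z^c=|a|^2z^a+|b|^2z^b$. It therefore lies in any convex sector containing $z^a$ and $z^b$. The general case has the same explanation.

**Theorem 4.1** ([1, Thm. 6.2]). *Let $0\le\beta-\alpha\le\pi$ and $Z^a,Z^b\in\mathcal Z[\alpha,\beta]$. Let $K$ be any complex matrix of compatible size, and let $M$ in (3) be partitioned with square diagonal blocks. If (4) holds, then $Z^c=M/_{22}\in\mathcal Z[\alpha,\beta]$.*

Appendix A contains the proof. No condition is placed on the rank of $K$, and the networks may have different numbers of ports. The standard connections are thus particular choices of $K$, which are listed in Appendix B.

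**Corollary 4.1** ([1, Thm. 4.1]). *If $Z^a,Z^b\in\mathcal Z[\alpha,\beta]$, then each of the shorted, open, series, parallel, hybrid, cascade, and hybrid-cascade connections, when well defined, has its impedance matrix in $\mathcal Z[\alpha,\beta]$.*

**Remark 4.1.** The proof applies to any finite number of components, with one term on the right of (1) for each.

## V. Subtractions of Networks

A subtraction recovers an unknown component $X$ from the connected network $C$ and the other component $B$. The power absorbed by $X$ is that of $C$ minus that of $B$. Accordingly, the five subtractions of [1] are instances of (5) for the pair $Z^c,-Z^b$.

Let $[\alpha^b,\beta^b]$ and $[\alpha^c,\beta^c]$ have length at most $\pi$ and be disjoint modulo $2\pi$. Shift the first by a multiple of $2\pi$ so that

$$\beta^b<\alpha^c\le\beta^c<\alpha^b+2\pi. \tag{6}$$

This shift takes the place of the choice of sign in [1, Thm. 5.1].

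**Corollary 5.1** ([1, Thm. 5.1]). *Let $Z^b\in\mathcal Z[\alpha^b,\beta^b]$ and $Z^c\in\mathcal Z[\alpha^c,\beta^c]$, with (6) in force. Let $Z^x$ be their series, parallel, hybrid, cascade, or hybrid-cascade subtraction, and assume that the inverse in its formula, if there is one, exists. Then*

$$Z^x\in\mathcal Z\big[\min\{\alpha^c,\alpha^b+\pi\},\ \max\{\beta^c,\beta^b+\pi\}\big].$$

See Appendix C for the formulas and the proof.

## VI. Extensions: The Existence Hypothesis

Expression (5) makes sense even when (4) fails, although it is then not an impedance matrix of the connection. The phase bound holds for it all the same.

**Proposition 6.1.** *Let $Z^a,Z^b\in\mathcal Z[\alpha,\beta]$, and let $K$ be arbitrary.*

1. *The matrix $M_{11}-M_{12}M_{22}^\dagger M_{21}$ lies in $\mathcal Z[\alpha,\beta]$, whether or not (4) holds.*
2. *If $\beta-\alpha<\pi$, then (4) holds automatically.*

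The proof is in Appendix D. Part 2 is essentially known from the remark following [4, Lemma 4.4]; compare the almost definite operators of [11].

## VII. Illustrative Examples

**An active component.** Connect $z^a=e^{j\pi/3}$ in parallel with the non-passive $z^b=e^{2j\pi/3}$. A unit current gives $|a|^2=|b|^2=1/3$. By (1), $z^c=(z^a+z^b)/3=j/\sqrt3$, whose phase lies in $[\pi/3,2\pi/3]$.

**A singular network.** Short the second port of $Z^a=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]\in\mathcal Z[0,0]$. Condition (4) holds. For $x=1$ the current is $a=(1,-1)$, and (1) gives $Z^c=0$.

The proof of [1, Lemma 5] uses the formula $(Z^{a\dagger})_{11}=(Z^a/_{22})^\dagger$, whose two sides here are $1/4$ and $0$. Thus that route needs an additional argument for singular matrices, although the lemma itself is true. The present proof does not use the formula.

**Failure of existence.** The matrix $Z^a=\left[\begin{smallmatrix}1&1\\-1&0\end{smallmatrix}\right]$ lies in $\mathcal Z[-\pi/2,\pi/2]$. Shorting its second port forces $I_1=0$, so the result has no impedance matrix. Hence Part 2 of Proposition 6.1 does not extend to $\beta-\alpha=\pi$.

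## VIII. Conclusion

A phase interval of length at most $\pi$ confines the complex power of a network to a convex sector, and connections add complex powers. These two facts prove phase preservation under every well-defined connection, and they also give the phase bound for subtractions.

## Appendix A: Proof of the Main Theorem

We first express a phase bound in terms of the quadratic form.

**Lemma 1.** *$C\in\mathcal Z[\alpha,\beta]$ if and only if $x^*Cx\in S$ for all $x$.*

*Proof.* Either condition makes $C$ semi-sectorial, so (2) applies. Then $x^*Cx$ is the sum of the quadratic forms of the blocks, evaluated on the corresponding parts of $Tx$. A scalar block has the form $|u|^2e^{j\theta_k}$. The form of $J$ is $|u|^2+|v|^2+2\bar uv$. It has real part $|u+v|^2\ge0$, and it equals $4\cos\psi\,e^{j\psi}$ at $(u,v)=(1,e^{2j\psi})$.

Suppose all phases lie in $[\alpha,\beta]$. The scalar blocks take values in $S$. If $J$ occurs, then $[\alpha,\beta]=[\theta_0-\pi/2,\theta_0+\pi/2]$, so $e^{j\theta_0}J$ also takes values in $S$. Hence so does the sum.

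Conversely, suppose $x^*Cx\in S$ for all $x$, and let $Tx$ be supported on one block at a time. The scalar blocks give $e^{j\theta_k}\in S$, so we may take $\theta_k\in[\alpha,\beta]$. If $J$ occurs, then $e^{j(\theta_0+\psi)}\in S$ for all $|\psi|<\pi/2$. This forces $\beta-\alpha=\pi$ and $\theta_0\equiv(\alpha+\beta)/2$ modulo $2\pi$. If $J$ does not occur, then $\theta_0$ does not enter the matrix. In both cases we may take $\theta_0=(\alpha+\beta)/2$, and all phases lie in $[\alpha,\beta]$. ∎

*Proof of Theorem 4.1.* Given $x$, put

$$y=-M_{22}^\dagger M_{21}x,\qquad w=(x,y),\qquad (a,b)=K^*w.$$

Since $M_{21}x\in\mathcal R(M_{22})$, we have $M_{22}y=-M_{21}x$, and so $Mw=(Z^cx,0)$. Therefore, by (3),

$$x^*Z^cx=w^*Mw=a^*Z^aa+b^*Z^bb.$$

By Lemma 1, the last two terms lie in $S$, and hence so does their sum. As $x$ was arbitrary, Lemma 1 gives $Z^c\in\mathcal Z[\alpha,\beta]$. ∎

## Appendix B: The Standard Connections

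*Proof of Corollary 4.1.* Each row of the table specifies the linear map $K^*:(x,y)\mapsto(a,b)$ by solving the current equations of the connection. Where needed, $x=(x_1,x_2)$ is split according to the two groups of ports.

| Connection | $a$ | $b$ |
|---|---|---|
| Shorted | $(x,y)$ | $0$ |
| Open (no $y$) | $(x,0)$ | $0$ |
| Series (no $y$) | $x$ | $x$ |
| Parallel | $x+y$ | $-y$ |
| Hybrid | $(x_1,x_2+y)$ | $(x_1,-y)$ |
| Cascade | $(x_1,-y)$ | $(y,x_2)$ |
| Hybrid-cascade | $(x_1,-y)$ | $(y,x_1+x_2)$ |

The matrix $M$ is read off from the form $a^*Z^aa+b^*Z^bb$. The first three rows give $M/_{22}=Z^a/_{22}$, $Z^a_{11}$, and $Z^a+Z^b$. For the other four, $M$ is, in order,

$$\begin{bmatrix}Z^a&Z^a\\Z^a&Z^a+Z^b\end{bmatrix},\qquad
\begin{bmatrix}Z^a_{11}+Z^b_{11}&Z^a_{12}&Z^a_{12}-Z^b_{12}\\Z^a_{21}&Z^a_{22}&Z^a_{22}\\Z^a_{21}-Z^b_{21}&Z^a_{22}&Z^a_{22}+Z^b_{22}\end{bmatrix},$$

$$\begin{bmatrix}Z^a_{11}&0&-Z^a_{12}\\0&Z^b_{22}&Z^b_{21}\\-Z^a_{21}&Z^b_{12}&Z^a_{22}+Z^b_{11}\end{bmatrix},\qquad
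\begin{bmatrix}Z^a_{11}+Z^b_{22}&Z^b_{22}&Z^b_{21}-Z^a_{12}\\Z^b_{22}&Z^b_{22}&Z^b_{21}\\Z^b_{12}-Z^a_{21}&Z^b_{12}&Z^a_{22}+Z^b_{11}\end{bmatrix}.$$

In each, $M_{22}$ is the last diagonal block, and (5) is the formula given in [1, Sec. IV and App. A]. For the parallel and hybrid connections, this identification uses

$$P-P(P+Q)^\dagger P=P(P+Q)^\dagger Q,$$

with $(P,Q)=(Z^a,Z^b)$ and $(Z^a_{22},Z^b_{22})$, respectively. The equality holds because (4) gives $\mathcal N(P+Q)\subseteq\mathcal N(P)$. Theorem 4.1 now applies. ∎

## Appendix C: Subtractions

*Proof of Corollary 5.1.* Let $[\alpha,\beta]$ be the asserted interval. Its length is the largest of

$$\beta^c-\alpha^c,\qquad \beta^b-\alpha^b,\qquad \beta^c-\alpha^b-\pi,\qquad \beta^b+\pi-\alpha^c.$$

The first two are at most $\pi$ by assumption, and the last two are less than $\pi$ by (6). By Lemma 1, both $Z^c$ and $-Z^b$ lie in $\mathcal Z[\alpha,\beta]$.

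Define $K^*:(x,y)\mapsto(c,b)$ by the table below, and put $M=K\operatorname{diag}(Z^c,-Z^b)K^*$. Here $x$ is the current of the unknown network.

| Subtraction | $c$ | $b$ | $M_{22}$ |
|---|---|---|---|
| Series (no $y$) | $x$ | $x$ | absent |
| Parallel | $y$ | $y-x$ | $Z^c-Z^b$ |
| Hybrid | $(x_1,y)$ | $(x_1,y-x_2)$ | $Z^c_{22}-Z^b_{22}$ |
| Cascade | $(x_1,y)$ | $(-x_2,y)$ | $Z^c_{22}-Z^b_{22}$ |
| Hybrid-cascade | $(x_1,y)$ | $(-x_2,x_1+y)$ | $Z^c_{22}-Z^b_{22}$ |

Expanding $c^*Z^cc-b^*Z^bb$ shows that $M/_{22}$ is the subtraction $Z^x$ of [1, Sec. V and App. A]. (In the first block of the hybrid-cascade formula there, the inverted matrix $Z^c_{22}-Z^b_{11}$ should read $Z^c_{22}-Z^b_{22}$.) Since $M_{22}$ is absent or invertible, (4) holds, and Theorem 4.1 applies. ∎

## Appendix D: Existence

*Proof of Proposition 6.1.* By (3) and Lemma 1, the quadratic form of $M$ takes values in $S$. Hence

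$$H_\theta=e^{-j\theta}M+e^{j\theta}M^*$$

is positive semidefinite for every $\theta$ in the nonempty interval $[\beta-\pi/2,\alpha+\pi/2]$.

Let $u$ lie in $\mathcal N(M_{22})$ or in $\mathcal N(M_{22}^*)$. The form of $H_\theta$ vanishes at $(0,u)$, so $H_\theta(0,u)=0$. That is,

$$M_{12}u=-e^{2j\theta}M_{21}^*u,\qquad M_{22}u=-e^{2j\theta}M_{22}^*u. \tag{7}$$

1) The second equation shows that $\mathcal N(M_{22})=\mathcal N(M_{22}^*)$. Thus $\mathcal R(M_{22}^\dagger)=\mathcal R(M_{22}^*)=\mathcal R(M_{22})$, and the vector $y$ of Appendix A lies in $\mathcal R(M_{22})$. The second block of $Mw$ is $(I-M_{22}M_{22}^\dagger)M_{21}x$, which is orthogonal to that range. So $w^*Mw=x^*(M/_{22})x$ still holds, and the rest of the proof is unchanged.

2) If $\beta-\alpha<\pi$, then (7) holds for two different values of $e^{2j\theta}$, which forces $M_{12}u=M_{21}^*u=0$. Hence $\mathcal N(M_{22})\subseteq\mathcal N(M_{12})$ and $\mathcal N(M_{22}^*)\subseteq\mathcal N(M_{21}^*)$. Taking orthogonal complements in the second inclusion gives (4). ∎
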